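# Sharp Pointwise Optimality Conditions for Degenerate Optimization Models in Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For finite-dimensional programs with complementarity, vanishing or kink constraints, M-stationarity has several incomparable refinements, and no condition on the individual multiplier pairs is the strongest. We show that this changes when the constraints are imposed almost everywhere. At calm local minimizers in Lebesgue spaces, there is a strongest necessary condition among the closed pointwise conditions that imply $\nu^G\nu^H\ge0$. It is M-stationarity for complementarity constraints, and $\nu^G=0$ on the biactive set for vanishing and kink constraints. For every constraint set that is a union of faces of a polyhedral cone, we prove that no proper closed subset of the limiting normal cone gives a necessary condition.

For the control of ordinary differential equations, we determine all closed, scale-invariant conditions on the multiplier pairs that are necessary at calm local minimizers. The key is a time-invariant linear-quadratic problem whose solution violates a condition that holds for all its Euler discretizations. Optimal control of the elliptic obstacle problem with convex control constraints behaves in the opposite way: a signed refinement of M-stationarity is necessary in every dimension.

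**2020 MSC:** 90C33, 49J52, 49K21, 49K27.

**Keywords:** MPCC; MPVC; Kink Constraint; M-Stationarity; Optimal Control; Obstacle Problem.

## 1 Introduction

Let $\Omega$ be a complete finite measure space and $Z$ a Banach space. We consider the problem

$$
\min_{z\in Z}\ J(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \Psi(z)\in\Gamma\quad\text{a.e. in }\Omega. \tag{1}
$$

The maps $J:Z\to\mathbb R$ and $F:=(g,h,\Psi):Z\to L^2(\Omega;\mathbb R^{m_1}\times\mathbb R^{m_2}\times\mathbb R^m)$ are Fréchet differentiable, and $\Gamma\subset\mathbb R^m$ is a finite union of convex polyhedral cones. When $\Omega$ is a point and $Z=\mathbb R^n$, this is a finite-dimensional program.

In the main case, $\Psi=(G_i,H_i)_{i=1}^q$ and $\Gamma=\Gamma_0^q$, where $\Gamma_0$ is one of the sets

$$
\Gamma_{CC}=\{(a,b): 0\le a\perp b\ge0\},\quad
\Gamma_{VC}=\{(a,b): b\ge0,\ ab\le0\},\quad
\Gamma_{KC}=\{(a,b): b\ge0,\ ab=0\}.
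$$

These are the complementarity, vanishing and kink constraints of Migot, Dussault and Haddou [16]. Their framework is motivated by optimal control, and it takes M-stationarity as the condition that a numerical method should reach. We ask whether M-stationarity is really the last word for such problems.

In finite dimension it is not. Benko and Gfrerer [3] obtained stronger conditions involving several multipliers. Harder [8] showed that the set of admissible values of a single multiplier can itself be reduced. In particular, one can require both M-stationarity and the sign $\nu^H\ge0$ on the biactive pairs. This is compatible with the classical minimality properties of the limiting normal cone [17], which assume robustness under changes of the base point.

Less is known in function spaces. The limiting normal cone of a pointwise constraint set in a non-atomic Lebesgue space is convexified [14], so the standard calculus does not give pointwise M-stationarity. Guo and Ye [7] and Vieira, Brogliato and Prieur [20] derived optimality systems for control problems with complementarity constraints. Harder and Wachsmuth [10] obtained pointwise M-stationarity in Lebesgue spaces from suitably bounded multipliers of the convex branches. These works do not determine whether the conditions can be improved.

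Our results are the following. The first three concern calm local minimizers (Definition 3.1).

- If $\Gamma$ is a union of faces of a polyhedral cone, then M-stationarity is necessary for (1), and no strictly smaller closed set of multiplier values is (Theorem 5.2).
- For each of the three families, there is a strongest necessary condition among the closed pointwise conditions that imply $\nu_i^G\nu_i^H\ge0$ for all $i$. The competing conditions may couple the pairs and need not be conic (Theorem 5.3).
- For the control of ordinary differential equations, a closed, scale-invariant condition on the pairs is necessary exactly when it follows from M-stationarity or from the KKT conditions of one branch (Theorem 6.2).
- For optimal control of the elliptic obstacle problem with convex control constraints, a signed form of M-stationarity holds at every local minimizer (Theorem 7.2).

Thus Harder's condition fails in general in function spaces, already for three states and three pairs. It survives for the obstacle problem because of a compactness property identified in Section 7.

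## 2 Two Optimal Control Models

### 2.1 Differential equations with mixed degenerate constraints

For $z=(x,u)\in W^{1,\infty}(0,T)\times L^\infty(0,T)$ and $C^1$ data, consider

$$
\begin{aligned}
\min\ &\ \ell(x(0),x(T))+\int_0^T L(t,x,u)\,dt\\
\text{s.t. }&\ \dot x=f(t,x,u),\quad e(x(0),x(T))=0,\quad g(t,x,u)\le0,\\
&\ (G_i(t,x,u),H_i(t,x,u))\in\Gamma_0,\quad i=1,\dots,q.
\end{aligned}\tag{2}
$$

This is an instance of (1) with $\Omega=(0,T)$ and $h=(\dot x-f,e)$, where $e$ is regarded as a constant function of $t$. It includes the control of linear complementarity systems [20].

### 2.2 The obstacle problem

Let $\Omega\subset\mathbb R^n$ be open and bounded, and put $V=H_0^1(\Omega)$. The first model detailed in [16] has the form

$$
\min\ j(y)+\frac\alpha2\|u\|_{L^2}^2\quad\text{s.t.}\quad Ay=u-\xi+f,\quad 0\le\varphi-y\perp\xi\ge0,\quad u\in U. \tag{3}
$$

We assume that $j:V\to\mathbb R$ is Fréchet differentiable, $\alpha\ge0$, $f\in V^*$, and $U\subset L^2(\Omega)$ is convex. The obstacle satisfies $\varphi\in H^1(\Omega)$ and $\min(\varphi,0)\in V$. The operator $A:V\to V^*$ is linear, bounded and coercive, and

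$$
\langle Av^+,v^-\rangle=0\qquad(v\in V), \tag{4}
$$

where $v^\pm=\max(\pm v,0)$. Second-order differential operators in divergence form satisfy (4).

Strong stationarity can fail for (3) [21]. M-stationarity was proved in dimension one [12, 22], and in higher dimensions under an additional assumption of convergence in capacity [22]. The obstruction to the usual approach is analyzed in [9].

## 3 Preliminaries

We write $\mathcal T$, $\hat{\mathcal N}$ and $\mathcal N$ for the tangent, regular normal and limiting normal cones [18]. Put

$$
S_\Gamma:=-\hat{\mathcal N}_\Gamma(0),\qquad M_\Gamma:=-\mathcal N_\Gamma(0).
$$

Near each $v\in\Gamma$, the set $\Gamma$ coincides with $v+\mathcal T_\Gamma(v)$. Only finitely many tangent cones occur. Consequently, $M_\Gamma$ is the union of the finitely many closed cones $-\hat{\mathcal N}_\Gamma(v)$, $v\in\Gamma$.

Each $\Gamma_0$ is the union of two convex branches $P_1,P_2$, whose dual cones we denote by $K_1,K_2$. We abbreviate $M=M_{\Gamma_0}$ and $S=S_{\Gamma_0}=K_1\cap K_2$.

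| $\Gamma_0$ | $P_1$ | $P_2$ | $K_1$ | $K_2$ | $M$ |
|---|---|---|---|---|---|
| $\Gamma_{CC}$ | $\{0\}\times\mathbb R_+$ | $\mathbb R_+\times\{0\}$ | $\nu^H\ge0$ | $\nu^G\ge0$ | $\nu^G\nu^H=0$ or $\nu^G,\nu^H\ge0$ |
| $\Gamma_{VC}$ | $\mathbb R_-\times\mathbb R_+$ | $\mathbb R\times\{0\}$ | $\nu^G\le0\le\nu^H$ | $\nu^G=0$ | $\nu^G\nu^H=0,\ \nu^G\le0$ |
| $\Gamma_{KC}$ | $\{0\}\times\mathbb R_+$ | $\mathbb R\times\{0\}$ | $\nu^H\ge0$ | $\nu^G=0$ | $\nu^G\nu^H=0$ |

We also use

$$
C:=\{\nu^G\nu^H\ge0\},\qquad \Sigma:=M\cap\{\nu^H\ge0\}.
$$

In all three cases $S\subset\Sigma\subset M\subset C$. Moreover, every $(a,b)\in\mathbb R^2$ satisfies

$$
b\ge-\operatorname{dist}((a,b),\Gamma_0),\qquad \min(a,b)\le\operatorname{dist}((a,b),\Gamma_0). \tag{5}
$$

Multipliers may fail to exist even for linear problems in Lebesgue spaces [10, Example 4.8]. We therefore need a constraint qualification.

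**Definition 3.1.** *Let $D=\mathbb R_-^{m_1}\times\{0\}\times\Gamma$ and $\rho(z)=\int_\Omega\operatorname{dist}(F(z),D)$. A feasible point $z^*$ is a calm local minimizer if it is a local minimizer of $J+\kappa\rho$ for some $\kappa>0$.*

**Definition 3.2.** *A multiplier at a feasible point $z^*$ is a triple $(\lambda,\gamma,\nu)\in L^\infty$ such that $\lambda\ge0$ and $\lambda\cdot g(z^*)=0$ a.e., and*

$$
J'(z^*)d+\int_\Omega\big(\lambda\cdot g'(z^*)d+\gamma\cdot h'(z^*)d-\nu\cdot\Psi'(z^*)d\big)=0\qquad(d\in Z). \tag{6}
$$

- *For $N\subset\mathbb R^m$, the point is $N$-stationary if some multiplier satisfies $\nu\in N$ a.e. on $\{\Psi(z^*)=0\}$ and $-\nu\in\mathcal N_\Gamma(\Psi(z^*))$ a.e. elsewhere.*
- *For $\Gamma=\Gamma_0^q$ and $N\subset\mathbb R^2$, the point is pairwise $N$-stationary if some multiplier has the following property for every $i$. The pair $\nu_i=(\nu_i^G,\nu_i^H)$ lies in $N$ a.e. on the biactive set $\{G_i(z^*)=H_i(z^*)=0\}$, and in $-\mathcal N_{\Gamma_0}(G_i(z^*),H_i(z^*))$ a.e. elsewhere.*

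*We call $N$ (pairwise) necessary for a class of problems if every calm local minimizer of every problem in the class is (pairwise) $N$-stationary.*

Pairwise $\mathbb R^2$-stationarity is weak stationarity. Its multipliers form a convex set, because the normal cones to $\Gamma_0$ away from the origin are convex.

## 4 Optimality Conditions under Calmness

We first record the conditions whose sharpness is at issue. For complementarity constraints, the M-stationarity assertion below can also be obtained from [10, Theorem 3.1]. Our proof uses the standard proximal analysis of value functions [4].

**Proposition 4.1.** *Let $z^*$ be a calm local minimizer with constant $\kappa$. Let $Q(\omega)\subset\mathcal T_\Gamma(\Psi(z^*)(\omega))$ be non-empty closed cones, constant on each set of a finite measurable partition of $\Omega$. Then there is a multiplier, bounded by $\kappa$, with $-\nu(\omega)\in\mathcal N_{Q(\omega)}(0)$ a.e.*

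*In particular, $M_\Gamma$ is necessary for (1). For $\Gamma=\Gamma_0^q$, the sets $M,K_1,K_2$ are pairwise necessary.*

*Proof.* Put $\Theta(\omega)=\mathcal T_{\mathbb R_-^{m_1}}(g(z^*)(\omega))\times\{0\}\times Q(\omega)$, and evaluate all derivatives at $z^*$. Differentiating $J+\kappa\rho$ in a direction $d$, using dominated convergence, gives

$$
J'd+\kappa\int_\Omega\operatorname{dist}\big(F'd,\mathcal T_D(F(z^*))\big)\ge0.
$$

The inequality remains true with the smaller cones $\Theta$. Hence

$$
\mathcal V(a):=\inf_{d\in Z}\Big\{J'd+\kappa\int_\Omega\operatorname{dist}(F'd+a,\Theta)\Big\}
$$

is finite and globally Lipschitz on $L^2$. By the density theorem for proximal subgradients [4, Chapter 1], there are $a_0,\zeta\in L^2$ and $c>0$ such that

$$
\mathcal V(a_0+e)\ge\mathcal V(a_0)+\langle\zeta,e\rangle-c\|e\|^2 \tag{7}
$$

for small $e$. Since $\mathcal V$ is Lipschitz, (7) holds for all $e$ after increasing $c$. We have $\mathcal V(a_0+\tau F'd)=\mathcal V(a_0)-\tau J'd$ for all real $\tau$. Thus (7) gives $J'd+\langle\zeta,F'd\rangle=0$.

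Choose $d_k$ attaining $\mathcal V(a_0)$ up to $2^{-k}$, and put $v_k=F'd_k+a_0$. Let $e_k(\omega)$ be a measurable minimizer [18, Theorem 14.37] of

$$
\phi_k(\omega,e)=\kappa\operatorname{dist}(v_k+e,\Theta)-\kappa\operatorname{dist}(v_k,\Theta)-\zeta\cdot e+2c|e|^2.
$$

Since $\phi_k(\omega,e_k)\le0$, we have $2c|e_k|\le\kappa+|\zeta|$, so $e_k\in L^2$. By (7),

$$
-2^{-k}\le\int_\Omega\big(\phi_k(\omega,e_k)-c|e_k|^2\big)\le-c\|e_k\|^2.
$$

Therefore $e_k\to0$ a.e.

By minimality, $\zeta-4ce_k$ is a regular subgradient of $\kappa\operatorname{dist}(\cdot,\Theta)$ at $v_k+e_k$. Such a subgradient has norm at most $\kappa$ and is a regular normal to $\Theta$ at any nearest point. As $\Theta$ is a cone, it belongs to $\mathcal N_\Theta(0)$. In the limit, $|\zeta|\le\kappa$ and $\zeta\in\mathcal N_\Theta(0)$ a.e. Writing $\zeta=(\lambda,\gamma,-\nu)$ gives the multiplier.

For the last assertions, take $Q$ to be the tangent cone, or replace its factor $\Gamma_0$ by $P_1$ or $P_2$ at each biactive pair. □

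The next lemma is Harder's Poincaré–Miranda argument [8], written for the three families.

**Lemma 4.2.** *If a convex set $\Lambda\subset(\mathbb R^2)^q$ meets $K_{\beta_1}\times\dots\times K_{\beta_q}$ for every $\beta\in\{1,2\}^q$, then it meets $\Sigma^q$.*

*Proof.* Choose a point in each intersection and interpolate multilinearly. This gives a continuous map $\nu:[1,2]^q\to\Lambda$ with $\nu_i(\beta)\in K_l$ on the face $\beta_i=l$.

The function $\psi(\nu_i)=\min\{\nu_i^H,\operatorname{dist}(\nu_i,K_2)\}$ is non-negative on $K_1$ and non-positive on $K_2$. By the Poincaré–Miranda theorem, all the $\psi(\nu_i(\beta))$ vanish at some $\beta$. The zeros of $\psi$ in $\operatorname{conv}(K_1\cup K_2)$ belong to $\Sigma$. □

By Proposition 4.1 and Lemma 4.2, $\Sigma$ is pairwise necessary for finite-dimensional programs.

**Example 1.** *Minimize $-b$ subject to $b\le a$ and $(a,b)\in\Gamma_0$. By (5), the origin is a calm minimizer. Its multipliers are $\nu=(-\lambda,\lambda-1)$ with $\lambda\ge0$, and none lies in $S$.*

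Now $S$ is the intersection of $\Sigma$ with a second condition that is necessary in finite dimension. That condition is the mirror image of $\Sigma$ for $\Gamma_{CC}$, and $K_2$ for the other two families. Hence there is no strongest pairwise necessary condition in finite dimension.

## 5 The Strongest Pointwise Conditions in Lebesgue Spaces

We now construct problems that force a multiplier to approach a prescribed value. A multiplier that avoided this value would produce a measurable two-coloring of the doubling map, and no such coloring exists.

This kind of obstruction appears in Alspach's fixed-point-free map [1] and in the games without measurable equilibria of Simon [19] and Hellman [11]. The two thresholds in Step 4 play the role of the purification gate of [5].

**Lemma 5.1.** *Let $\mathcal C\subset\mathbb R^m$ be a cone. Let $v_0\in\Gamma$ and $s\in S_\Gamma$ satisfy $s\cdot v_0=0$, and assume that*

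$$
\nu\cdot v_0\ge0\quad\text{for all }\nu\in\mathcal C\text{ in some neighborhood of }s. \tag{8}
$$

*Let $\bar\nu\in-\hat{\mathcal N}_\Gamma(v_0)$, and let $W$ be a neighborhood of $\bar\nu$. Then there is a problem (1) on $\Omega=(0,1)$, with $J$ and $F$ linear, such that:*

1. *the origin is a calm global minimizer;*
2. *every multiplier at the origin with $\nu\in\mathcal C$ a.e. satisfies $\nu\in W$ on a set of positive measure.*

*Proof.* If $v_0=0$, then $\bar\nu\in S_\Gamma$. Minimize $\int\bar\nu\cdot v$ subject to $v\in\Gamma$ a.e. The origin is a calm minimizer and its only multiplier is $\bar\nu$. From now on, let $v_0\ne0$.

*Step 1: a convex function that is non-negative on $\Gamma$.* Both $v_0$ and $-v_0$ are tangent to $\Gamma$ at $v_0$, so $\bar\nu\cdot v_0=0$. Since $\Gamma$ is locally conic, there is an open cone $O\ni v_0$ such that $\bar\nu\cdot v\ge0$ on $\Gamma\cap O$.

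For each unit vector $v\notin O$, there is a vector $n$ with $n\cdot v_0>0>n\cdot v$. By compactness and scaling, we find $n_1,\dots,n_l$ with $n_j\cdot v_0>0$ such that

$$
\phi(v):=\bar\nu\cdot v+\max\{0,-n_1\cdot v,\dots,-n_l\cdot v\}\ge0\qquad(v\in\Gamma). \tag{9}
$$

*Step 2: two thresholds.* Consider vectors of the form

$$
\nu=\bar\nu-\sum_{j=1}^l\lambda_jn_j+rs,\qquad \lambda_j\ge0,\quad Y:=\sum_{j=1}^l\lambda_j\le1,\quad r\ge0. \tag{10}
$$

As $r\to\infty$, the vectors $\nu/r$ converge to $s$ uniformly. If $\nu\in\mathcal C$ and $r$ is large, (8) therefore gives

$$
0\le\nu\cdot v_0=-\sum_j\lambda_j\,n_j\cdot v_0,
$$

which forces $Y=0$. On the other hand, $\nu\in W$ when $Y$ and $r$ are both small. Thus there are $0<\delta<R$ such that every $\nu\in\mathcal C\setminus W$ of the form (10) satisfies

$$
r\ge R\ \Longrightarrow\ Y=0,\qquad\qquad r\le\delta\ \Longrightarrow\ Y\ge\delta. \tag{11}
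$$

*Step 3: the problem.* Let $\sigma(t)=2t\bmod1$. Put $k_1=R/\delta$ and $k_2=R^2/\delta^2$. Let $k(t)=k_1$ for $t<1/2$ and $k(t)=k_2$ otherwise. Define

$$
(Pb)(t)=\frac{k_1}{2}\,b\Big(\frac t2\Big)+\frac{k_2}{2}\,b\Big(\frac{t+1}2\Big).
$$

The operator $P$ preserves non-negativity and is bounded on $L^1$ and $L^2$. Its adjoint is $P^*Y=k\,(Y\circ\sigma)$. For $(v,w)\in L^2(0,1;\mathbb R^m\times\mathbb R)$, consider

$$
\begin{aligned}
\min\ &\int_0^1(\bar\nu\cdot v+w)\,dt\\
\text{s.t. }&\ g_0:=-w\le0,\qquad g_j:=P(s\cdot v)-n_j\cdot v-w\le0\quad(1\le j\le l),\qquad v\in\Gamma.
\end{aligned}\tag{12}
$$

For arbitrary $(v,w)$, put $d=\operatorname{dist}(v,\Gamma)$. Since $s\in S_\Gamma$, we have $P(s\cdot v)\ge-|s|Pd$. Together with (9), this gives

$$
\bar\nu\cdot v+w\ \ge\ \phi(v)-|s|Pd-\max_{0\le j\le l}g_j^+\ \ge\ -\operatorname{Lip}(\phi)\,d-|s|Pd-\max_{0\le j\le l}g_j^+.
$$

Integration shows that $J+\kappa\rho\ge0$ for some $\kappa$. This proves the first assertion.

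By (6), a multiplier at the origin satisfies $\lambda_0+\dots+\lambda_l=1$, and $\nu(t)$ has the form (10) with

$$
r(t)=k(t)\,Y(\sigma(t)).
$$

*Step 4: the contradiction.* Suppose that $\nu\in\mathcal C\setminus W$ a.e. Define

$$
E_0=\{Y=0\},\qquad E_1=\{Y\ge\delta\},\qquad B=(0,1)\setminus(E_0\cup E_1).
$$

For almost every $\tau$, at least one of its two preimages under $\sigma$ lies outside $B$. Indeed, by (11):

- if $Y(\tau)\le\delta^2/R$, then $r(\tau/2)\le\delta$, so $\tau/2\in E_1$;
- if $Y(\tau)\ge\delta^2/R$, then $r((\tau+1)/2)\ge R$, so $(\tau+1)/2\in E_0$.

Since $k\ge R/\delta$, (11) also gives, up to null sets,

$$
\sigma^{-1}(E_0)\subset E_1,\qquad \sigma^{-1}(E_1)\subset E_0. \tag{13}
$$

Thus almost every point outside $B$ has no preimage in $B$, and almost every point of $B$ has at most one. It follows that

$$
|B|=\frac12\int_0^1\Big(1_B\big(\tfrac\tau2\big)+1_B\big(\tfrac{\tau+1}2\big)\Big)d\tau\le\frac{|B|}2.
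$$

Hence $|B|=0$, and the inclusions (13) are equalities up to null sets. As $\sigma$ preserves Lebesgue measure, $E_0$ has measure $1/2$ and is invariant under $\sigma^2$. This contradicts the ergodicity of $t\mapsto4t\bmod1$. □

Following the terminology of disjunctive programming [2], we call $\Gamma$ *facial* if it is a union of faces of a convex polyhedral cone. Examples include:

- products of complementarity sets;
- the vertical complementarity set $\{\min_i v_i=0\}$;
- the non-negative vectors with a bound on their cardinality;
- the set $\{(a,b)\in K\times K^*:a\cdot b=0\}$ for any polyhedral cone $K$.

**Theorem 5.2.** *Let $\Gamma$ be facial. A closed set $N\subset M_\Gamma$ is necessary for the class of problems (1) with this $\Gamma$ if and only if $N=M_\Gamma$. Every proper closed subset fails for a linear problem on $L^2(0,1)$.*

*Proof.* Proposition 4.1 shows that $M_\Gamma$ is necessary. Conversely, let $\bar\nu\in M_\Gamma\setminus N$, and choose $v_0\in\Gamma$ with $\bar\nu\in-\hat{\mathcal N}_\Gamma(v_0)$.

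Let $\Gamma$ be a union of faces of the cone $\Pi$, and let $\Phi$ be the smallest face of $\Pi$ containing $v_0$. Then $\Phi\subset\Gamma$, and $\Phi=\Pi\cap s^\perp$ for some $s\in\Pi^*\subset S_\Gamma$.

We verify (8) for $\mathcal C=M_\Gamma$. Among the finitely many closed cones $-\hat{\mathcal N}_\Gamma(v)$, a small neighborhood of $s$ meets only those that contain $s$. Hence each $\nu\in M_\Gamma$ near $s$ lies with $s$ in a common cone $-\hat{\mathcal N}_\Gamma(v)$. Then $s\cdot v=0$, so $v\in\Phi$. It follows that $v+\tau v_0\in\Phi\subset\Gamma$ for $\tau\ge0$, and therefore $\nu\cdot v_0\ge0$.

Lemma 5.1 with $W=\mathbb R^m\setminus N$ gives a calm minimizer that is not $N$-stationary. □

For the three families we obtain more than minimality: there is a smallest condition.

**Theorem 5.3.** *Let $\Gamma=\Gamma_0^q$ with $q\ge1$, and let $N\subset C^q$ be closed. Then $N$ is necessary for the class of problems (1) with this $\Gamma$ if and only if*

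$$
N\supset M^q\quad\text{when }\Gamma_0=\Gamma_{CC},\qquad\qquad N\supset\{\nu^G=0\}^q\quad\text{when }\Gamma_0\in\{\Gamma_{VC},\Gamma_{KC}\}.
$$

*Proof.* The displayed sets are necessary by Proposition 4.1. Conversely, let $\bar\nu$ belong to the displayed set but not to $N$. Define $v_0$ and $s$ pair by pair:

- if $\bar\nu_i\in S$, take $v_{0,i}=s_i=0$;
- if $\bar\nu_i=(0,-c)$ with $c>0$, take $v_{0,i}=(1,0)$ and $s_i=(0,1)$;
- if $\bar\nu_i=(-c,0)$ with $c>0$, which occurs only for $\Gamma_{CC}$, take $v_{0,i}=(0,1)$ and $s_i=(1,0)$.

Then $\bar\nu\in-\hat{\mathcal N}_\Gamma(v_0)$, $s\in S_\Gamma$ and $s\cdot v_0=0$. A point of $C$ near $(0,1)$ has $\nu^G\ge0$, and a point of $C$ near $(1,0)$ has $\nu^H\ge0$. Thus (8) holds for $\mathcal C=C^q$. Apply Lemma 5.1 with $W=\mathbb R^{2q}\setminus N$. □

## 6 Sign Conditions in the Control of Differential Equations

The operator $P$ is non-local, so Section 5 does not settle the question for problem (2). Here we use a boundary value problem without a solution instead. Non-convex differential inclusions were used for a related non-existence result in stochastic games by Levy and McLennan [13].

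### 6.1 A time-invariant linear-quadratic problem

Fix $T=1/4$ and $\eta\in\{0,1/2\}$. The state is $x\in\mathbb R^3$ and the control is $u=(a,b)\in\mathbb R^3\times\mathbb R^3$. Consider

$$
\begin{aligned}
\min\ &\int_0^T\big(\tfrac12|u|^2-b_1-b_2\big)\,dt\\
\text{s.t. }&\ \dot x_1=x_2,\qquad \dot x_2=b_1-b_2,\qquad \dot x_3=0,\\
&\ x_1(0)=x_2(0)=0,\qquad x_3(T)=x_1(T),\\
&\ g_1:=(1-\eta)b_1+b_2-b_3+x_1-x_3-a_1\le0,\\
&\ g_2:=b_1+(1-\eta)b_2+b_3-x_1-a_2\le0,\\
&\ g_3:=(1-\eta)b_3+x_3-a_3\le0,\\
&\ (a_i,b_i)\in\Gamma_0,\qquad i=1,2,3.
\end{aligned}\tag{14}
$$

**Proposition 6.1.** *For each of the three sets $\Gamma_0$, the origin is the unique global minimizer of (14), and it is calm. Every multiplier at the origin satisfies $\nu^G\le0$. No multiplier satisfies*

$$
\nu_i^H-\eta\nu_i^G\ge0,\qquad \nu_i^G(\nu_i^H-\eta\nu_i^G)=0\quad\text{a.e.},\qquad i=1,2,3. \tag{15}
$$

*Proof.* *Optimality and calmness.* For arbitrary $(x,u)$, put

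$$
r(t)=\sum_i\big(g_i^++\operatorname{dist}((a_i,b_i),\Gamma_0)\big),\qquad X=\max(\|x_1\|_\infty,\|x_3\|_\infty).
$$

By (5), for each $i$ we have $b_i\ge-r$, and either $b_i\le r$ or $g_i+a_i\le r$. Applying this for $i=3,2,1$ gives

$$
b_3\le2r+2X,\qquad b_2\le6r+2X,\qquad b_1\le8r+8X.
$$

In particular, $|b_1-b_2|\le9r+8X$. We integrate the state equations and absorb their residuals, and those of the endpoint conditions, into $\rho$. This yields

$$
X\le8T^2X+c\rho=\tfrac12X+c\rho
$$

with an absolute constant $c$. Hence $\int(b_1+b_2)\le\kappa\rho$ for an absolute constant $\kappa$, and

$$
J+\kappa\rho\ge\tfrac12\|u\|_{L^2}^2.
$$

This proves the first assertion.

*The multipliers.* Varying $a$ in (6) gives $\nu^G=-\lambda$. Define $s\in W^{2,\infty}(0,T)$ by

$$
\ddot s=\lambda_2-\lambda_1,\qquad s(T)=0,\qquad \dot s(T)=\int_0^T(\lambda_3-\lambda_1)\,dt. \tag{16}
$$

If $(x,b)$ satisfies the state equations and the endpoint conditions, two integrations by parts give

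$$
\int_0^T\big((\lambda_1-\lambda_2)x_1+(\lambda_3-\lambda_1)x_3\big)\,dt=-\int_0^Ts\,(b_1-b_2)\,dt.
$$

Testing (6) with these directions shows that $w:=\nu^H-\eta\nu^G$ satisfies

$$
w_1=\lambda_1+\lambda_2-1-s,\qquad w_2=\lambda_1+\lambda_2-1+s,\qquad w_3=\lambda_3-\lambda_1+\lambda_2.
$$

*The contradiction.* Condition (15) says that $0\le\lambda\perp w\ge0$. Its first two components imply

$$
(\lambda_1,\lambda_2)=(1+s,0)\ \text{ if }s>0,\qquad
(\lambda_1,\lambda_2)=(0,1-s)\ \text{ if }s<0,\qquad
\lambda_1+\lambda_2=1\ \text{ if }s=0.
$$

The third gives $\lambda_3=(\lambda_1-\lambda_2)^+$, so that

$$
\dot s(T)=-\int_0^T\min(\lambda_1,\lambda_2)\,dt. \tag{17}
$$

The Lipschitz function $\frac12\dot s^2+\frac12s^2+|s|$ has derivative zero almost everywhere. On $\{s\ne0\}$, this follows from $\ddot s=-s-\operatorname{sign}s$. On $\{s=0\}$, the derivatives of $s$ and $|s|$ vanish almost everywhere. The function is therefore constant, equal to $\frac12\dot s(T)^2$.

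If $\dot s(T)=0$, then $s\equiv0$. By (16), $\lambda_1=\lambda_2=1/2$, which contradicts (17).

If $\dot s(T)\ne0$, all zeros of $s$ are simple. Then $\min(\lambda_1,\lambda_2)=0$ a.e., which again contradicts (17). □

**Remark 1.** *For $\eta=0$, the solution of (14) is not pairwise $\Sigma$-stationary. The calmness estimate holds, with sums in place of integrals, for every explicit Euler discretization of (14). By Proposition 4.1 and Lemma 4.2, the solution of each discretization is pairwise $\Sigma$-stationary. The condition thus holds on every mesh and fails in the limit, although the minimizer is always the origin.*

**Remark 2.** *For complementarity constraints, Harder [8] also gives conditions between strong and C-stationarity. Proposition 6.1 excludes every cone $S\cup\{\nu^H=\theta\nu^G\le0\}$ with $\theta>0$. Take $\eta=1/2$ and replace $G=a$ by a suitable positive multiple of $a$.*

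### 6.2 Classification

A *sign condition* is a closed set $N\subset\mathbb R^2$ that is invariant under independent positive rescalings of the two coordinates. Such a condition does not depend on the units of $G_i$ and $H_i$. Weak, C-, M- and strong stationarity are of this kind, as is $\Sigma$.

**Theorem 6.2.** *Fix one of the three sets $\Gamma_0$. For a sign condition $N$, the following are equivalent.*

1. *$N$ is pairwise necessary for the problems (2).*
2. *$N$ is pairwise necessary for the time-invariant linear-quadratic problems (2) with at most three states and three pairs.*
3. *$N$ contains $M$, $K_1$ or $K_2$.*

*Proof.* Proposition 4.1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is clear.

Assume 2. For $c\in S$, minimize $\int c\cdot u$ subject to $u\in\Gamma_0$. The origin is a calm minimizer with the unique multiplier $c$. Hence $S\subset N$.

Suppose that 3 fails. We claim that, after applying a symmetry of $\Gamma_0$,

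$$
(0,-1)\notin N,\qquad(-1,1)\notin N. \tag{18}
$$

- For $\Gamma_{CC}$, the relation $M\not\subset N$ excludes one of the negative half-axes. After exchanging $G$ and $H$ if necessary, $(0,-1)\notin N$. Then $K_1\not\subset N$ gives $(-1,1)\notin N$.
- For $\Gamma_{VC}$, the two exclusions follow from $K_2\not\subset N$ and $K_1\not\subset N$.
- For $\Gamma_{KC}$, the same argument applies after replacing $G$ by $-G$ if necessary.

As $N$ is closed and invariant, (18) also excludes $(-1,-1)$. Every $\nu\in N$ with $\nu^G\le0$ therefore satisfies $\nu^H\ge0$ and $\nu^G\nu^H=0$. Proposition 6.1 with $\eta=0$ contradicts 2. □

**Corollary 1.** *For the problems (2) with complementarity constraints, no cone strictly contained in $M$ is pairwise necessary, whether or not it is closed.*

*Proof.* As above, a pairwise necessary cone contains $S$. If it is strictly contained in $M$, it lies in $\Sigma$ or in the mirror image of $\Sigma$. Theorem 6.2 excludes both. □

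## 7 When the Signed Condition Survives

### 7.1 A compactness criterion

In this section $\Gamma_0=\Gamma_{CC}$, so that

$$
\Sigma=\{\nu:\ 0\le\nu^H\le(\nu^G+\nu^H)^+\}.
$$

This condition passes to weak limits whenever the sums $\nu^G+\nu^H$ converge strongly.

**Lemma 7.1.** *Let $\omega$ be a measurable subset of a Euclidean space with finite measure. Let $\Lambda\subset L^2(\omega;\mathbb R^2)$ be bounded, closed and convex. Assume that:*

1. *for every measurable $\beta\subset\omega$, some $\nu\in\Lambda$ lies in $K_1$ a.e. on $\beta$ and in $K_2$ a.e. on $\omega\setminus\beta$;*
2. *the set $\{\nu^G+\nu^H:\nu\in\Lambda\}$ is relatively compact in $L^2(\omega)$.*

*Then some $\nu\in\Lambda$ lies in $\Sigma$ a.e.*

*Proof.* Let $\mathbb E_k$ be averaging operators on finite partitions of $\omega$ that converge strongly to the identity. Lemma 4.2, applied to $\mathbb E_k\Lambda$, gives $\nu_k\in\Lambda$ with

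$$
0\le\mathbb E_k\nu_k^H\le\big(\mathbb E_k(\nu_k^G+\nu_k^H)\big)^+.
$$

Along a subsequence, $\nu_k\rightharpoonup\nu\in\Lambda$ and the sums converge strongly. Since $\mathbb E_k$ is self-adjoint, the middle term converges weakly to $\nu^H$. The right-hand side converges strongly to $(\nu^G+\nu^H)^+$. □

### 7.2 Application to the obstacle problem

Let $(y^*,u^*,\xi^*)$ be a local minimizer of (3). Put $d=\varphi-y^*$ and $\mathcal A=\{d=0\}$. We use quasi-continuous representatives and write q.e. for quasi-everywhere. We need two classical facts [15, 21].

**(F1)** There is a strictly active set $\mathcal A_s\subset\mathcal A$ such that the critical cone is

$$
\mathcal K=\{v\in V_0: v\le0\text{ q.e. on }\mathcal A\},\qquad V_0:=\{v\in V:v=0\text{ q.e. on }\mathcal A_s\}.
$$

The control-to-state map is Lipschitz and directionally differentiable. Its derivative at $u^*$ in the direction $h$ is the solution $v=R(h)$ of

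$$
v\in\mathcal K,\qquad\langle Av-h,v'-v\rangle\ge0\quad(v'\in\mathcal K). \tag{19}
$$

**(F2)** If $0\le\chi\in H^1(\Omega)$, then the closure in $V$ of $\{v:v\le\tau\chi\text{ for some }\tau>0\}$ is $\{v:v\le0\text{ q.e. on }\{\chi=0\}\}$.

We use (F2) in the following form. If $0\le v\in V_0$ vanishes q.e. on $\{\chi=0\}$, then $v$ is a limit of functions $v_i\in V_0$ with $0\le v_i\le\tau_i\chi$. To obtain them, replace the approximations from (F2) by $\min(v_i^+,v)$.

**Theorem 7.2.** *Under the assumptions of Section 2.2, every local minimizer of (3) admits $p\in V_0$ such that, with $\mu:=A^*p-j'(y^*)$,*

$$
(p+\alpha u^*,u-u^*)_{L^2}\ge0\quad(u\in U),\qquad\quad \mu\in\mathcal K^\circ,\qquad\quad\langle\mu,p^+\rangle=0. \tag{20}
$$

Strong stationarity is the same system with $p\in\mathcal K$ in place of the last equality. Thus (20) retains the full sign condition on $\mu$.

*Proof.* Write $j'=j'(y^*)$ and $\mathcal U=\mathbb R_+(U-u^*)$. Local optimality and (F1) give

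$$
\langle j',R(h)\rangle+\alpha(u^*,h)\ge0\qquad(h\in\mathcal U). \tag{21}
$$

*Step 1: penalization of the derivative.* Put $\omega_k=\{d<1/k\}$ and

$$
\mathcal K_k=\{v\in V_0:v\le0\text{ a.e. on }\omega_k\}.
$$

These cones increase with $k$. For $v\in\mathcal K_k$, we have $\min(v^+,1)\le kd$ a.e., hence q.e., so $\mathcal K_k\subset\mathcal K$.

Their union is dense in $\mathcal K$. Indeed, given $v\in\mathcal K$, approximate $v^+$ by functions $v_i\in V_0$ with $0\le v_i\le\tau_id$. Then $(v_i-\tau_i/k)^+-v^-$ belongs to $\mathcal K_k$ and tends to $v_i-v^-$ as $k\to\infty$.

For $c>0$ and $h\in V^*$, let $v=R_{k,c}(h)\in V_0$ solve

$$
\langle Av,v'\rangle+c\int_{\omega_k}v^+v'=\langle h,v'\rangle\qquad(v'\in V_0).
$$

We apply the convergence theorems for penalty methods and internal approximations [6, Chapter I]. As $c\to\infty$, $R_{k,c}(h)$ converges in $V$ to the solution of (19) over $\mathcal K_k$. As $k\to\infty$, that solution converges to $R(h)$.

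All these maps are positively homogeneous and have a common Lipschitz constant on $V^*$. Since $L^2(\Omega)$ embeds compactly in $V^*$, both convergences are uniform on the unit ball of $L^2$. By (21), we can choose $c_k>0$ and $\varepsilon_k\to0$ such that

$$
\langle j',R_{k,c_k}(h)\rangle+\alpha(u^*,h)+\varepsilon_k\|h\|_{L^2}\ge0\qquad(h\in\mathcal U). \tag{22}
$$

*Step 2: a signed multiplier for (22).* Fix $k$ and omit it from $\omega_k,c_k,\varepsilon_k$. For $h\in\mathcal U$ and $a\in L^2(\omega)$, let $v\in V_0$ solve

$$
\langle Av,v'\rangle=(h,v')-c\int_\omega av'\qquad(v'\in V_0),
$$

and put $b=a-v$ on $\omega$. Then $a-v^+=\min(a,b)$, so that

$$
v=R_{k,c}\big(h-c\,1_\omega\min(a,b)\big).
$$

By (22), there is a constant $\kappa$ such that

$$
\mathcal E(h,a):=\langle j',v\rangle+\alpha(u^*,h)+\varepsilon\|h\|_{L^2}\ \ge\ -\kappa\|\min(a,b)\|_{L^2(\omega)}.
$$

Let $\Lambda$ be the set of $\nu\in L^2(\omega;\mathbb R^2)$ with $\|\nu\|\le\kappa$ and

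$$
\mathcal E(h,a)\ge\int_\omega(\nu^Ga+\nu^Hb)\qquad\text{for all }(h,a). \tag{23}
$$

This set is bounded, closed and convex. We check the two assumptions of Lemma 7.1.

Given $\beta\subset\omega$, let $Q_\beta$ be the convex cone of $L^2$ functions with values in $P_1$ on $\beta$ and in $P_2$ elsewhere. Then

$$
\|\min(a,b)\|\le\operatorname{dist}((a,b),Q_\beta)=\max\Big\{-\!\int_\omega(\nu^Ga+\nu^Hb):\ \nu\in Q_\beta^*,\ \|\nu\|\le1\Big\}.
$$

The function $\mathcal E$ is convex and the maximum is over a weakly compact convex set. The minimax theorem therefore gives an element of $\Lambda\cap Q_\beta^*$. This is assumption 1.

For $\nu\in\Lambda$, define $p\in V_0$ by

$$
\langle Av',p\rangle=\langle j',v'\rangle+\int_\omega\nu^Hv'\qquad(v'\in V_0). \tag{24}
$$

Then (23) becomes

$$
(p+\alpha u^*,h)+\varepsilon\|h\|_{L^2}\ge\int_\omega(cp+\nu^G+\nu^H)\,a.
$$

Since $a$ is arbitrary,

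$$
\nu^G+\nu^H=-cp\ \text{ on }\omega,\qquad (p+\alpha u^*,h)\ge-\varepsilon\|h\|_{L^2}\quad(h\in\mathcal U). \tag{25}
$$

By (24), $p$ ranges over a bounded subset of $V$. Rellich's theorem gives assumption 2.

Lemma 7.1 now provides $\nu_k$ and $p_k$ satisfying (24), (25) and

$$
0\le\nu_k^H\le c_k\,p_k^-\quad\text{a.e. on }\omega_k. \tag{26}
$$

*Step 3: passage to the limit.* By (24) and (26), $\langle Ap_k,p_k\rangle\le\langle j',p_k\rangle$. Along a subsequence, $p_k\rightharpoonup p$ and $p_k^+\rightharpoonup p^+$ in $V_0$. The first condition in (20) follows from (25).

If $v\in\mathcal K_l$ and $k\ge l$, then

$$
\langle Av,p_k\rangle-\langle j',v\rangle=\int_{\omega_k}\nu_k^Hv\le0.
$$

Passing to the limit and using density gives $\mu\in\mathcal K^\circ$.

Finally, (26) implies $\nu_k^Hp_k^+=0$. By (4) and (24),

$$
\langle Ap_k^+,p_k^+\rangle=\langle j',p_k^+\rangle.
$$

Weak lower semicontinuity and (4) give $\langle\mu,p^+\rangle\le0$. The reverse inequality holds because $-p^+\in\mathcal K$. □

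Up to the sign convention for $p$, M-stationarity in the sense of [22] replaces the last two conditions in (20) by $p\in\hat{\mathcal K}$ and $\mu\in\hat{\mathcal K}^\circ$. Here

$$
\hat{\mathcal K}=\{v\in V_0:\ v\le0\text{ q.e. on }\hat{\mathcal B},\ v=0\text{ q.e. on }\hat{\mathcal A}\}
$$

for some disjoint sets $\hat{\mathcal B},\hat{\mathcal A}\subset\mathcal A\setminus\mathcal A_s$.

**Corollary 2.** *The multipliers of Theorem 7.2 are M-stationary in this sense.*

*Proof.* Take $\hat{\mathcal A}=\emptyset$ and $\hat{\mathcal B}=(\mathcal A\setminus\mathcal A_s)\cap\{p\le0\}$. Then $p\in\hat{\mathcal K}$.

Let $v\in\hat{\mathcal K}$. Since $-v^-\in\mathcal K$, we have $\langle\mu,-v^-\rangle\le0$. The function $v^+$ vanishes q.e. on $\{d+p^+=0\}$. By (F2), it is a limit of functions $v_i\in V_0$ with $0\le v_i\le\tau_i(d+p^+)$. Then $v_i-\tau_ip^+\in\mathcal K$, and

$$
\langle\mu,v_i\rangle\le\tau_i\langle\mu,p^+\rangle=0.
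$$

Hence $\langle\mu,v\rangle\le0$. □

## Conclusion

We determined the strongest closed pointwise condition within $C^q$ that holds at calm local minimizers in Lebesgue spaces, for complementarity, vanishing and kink constraints. We also proved that the limiting normal cone is minimal among closed conditions for every facial constraint set. For differential equations we classified the necessary sign conditions, and for the elliptic obstacle problem we obtained a signed refinement of M-stationarity.

For regularization methods such as those of [16], the consequence is concrete. In general optimal control with complementarity constraints, any smaller cone of admissible multiplier pairs excludes some true minimizers.

Three questions remain open. We do not classify the conditions in Lebesgue spaces that are not contained in $C^q$. We do not treat general non-facial sets. For differential equations, we do not know whether the conclusion of Theorem 5.3 holds for closed conditions that are not scale-invariant.
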